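\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1.0in]{geometry}

\title{Algebraic characterization of linear programming duality over dioids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathbb{X}}

\begin{document}

\maketitle

\begin{abstract}
We study the linear programs $\max\{\bm{c}^{T}\bm{x}:\bm{A}\bm{x}\leq\bm{b}\}$ and $\min\{\bm{y}^{T}\bm{b}:\bm{y}^{T}\bm{A}\geq\bm{c}^{T}\}$ over a dioid, that is, a semiring partially ordered by the rule $a\leq a+d$. Dioids include the nonnegative reals and all idempotent semirings. In 1963, Hoffman asked over which algebraic structures such programs have a common optimum. We answer this question for dioids. Without assuming commutativity, idempotency, cancellation or a linear order, we prove that all feasible pairs of programs attain a common optimum if and only if the pairs in which $\bm{x}$ has a single component do. It follows that a linearly ordered dioid has this duality property exactly when it is a semifield. A commutative dioid has it exactly when any two elements have an infimum and each element is zero in one direct factor and invertible in the complementary factor. Moreover, for each size of the problem, one expression in the semiring operations, slacks and solutions of one-unknown problems solves the pair in every dioid with duality.
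\end{abstract}

\section{Introduction}

The duality theorem of linear programming \cite{GKT} remains true when ordinary addition is replaced by the maximum. This was one of the first findings of tropical (idempotent) optimization. It goes back to Hoffman \cite{Hoffman}, and was developed by Superville \cite{Superville}, U.~Zimmermann \cite{Zimmermann} and others. The survey by Krivulin \cite{Krivulin} begins its list of tropical optimization problems with this linear program. It notes that the known solutions rest on differing assumptions about the semiring, and itself works over a linearly ordered idempotent semifield.

Which assumptions are really needed is the question that Hoffman raised. He stated a pair of dual programs over a partially ordered semiring, observed that the inequality between their values holds for formal reasons, and asked when equality is attained. The classical and tropical theorems do not suggest a common answer, since their proofs use incompatible laws: subtraction in one case, and the identity $a+a=a$ in the other. The standard setting that contains both is that of dioids \cite{GM}, the semirings ordered so that $a\leq b$ means that $b$ is $a$ plus a slack.

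In this paper, we answer Hoffman's question for all dioids. The main result, Theorem~\ref{T-main}, states that duality holds for all programs over a dioid as soon as it holds for the programs whose maximization problem has one unknown. Multiplication may be noncommutative, the order may be partial, and zero divisors are allowed. We then turn this criterion into explicit axioms for dioids that have no zero divisors, that are commutative, or that are linearly ordered. In particular, under a linear order, the invertibility of nonzero elements assumed in \cite{Krivulin} is necessary and sufficient for duality, whereas idempotency and commutativity play no role. Hoffman also admitted orders without slacks. We show that the criterion fails for them, and do not classify them.

Our approach is to attach to the dioid a lattice-ordered ring, which is $\mathbb{R}$ in the classical case and the zero ring in the tropical case. Problems with one unknown supply substitutes for inverses, by which any program is rescaled to a program over this ring. We solve the rescaled program, return to the dioid, and remove the errors that the ring does not detect.

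Section~\ref{S-PDR} fixes the notation, and Section~\ref{S-OKR} reviews earlier work. In Section~\ref{S-SSI}, we draw algebraic consequences from problems with one unknown. Section~\ref{S-PLOR} solves the rescaled programs. The main theorem is proved in Section~\ref{S-NDT}, and the explicit classifications are derived in Section~\ref{S-CD}.

\section{Preliminary Definitions and Results}
\label{S-PDR}

\subsection{Dioids}

Let $\langle\X,0,1,+,\cdot\rangle$ be a semiring. Thus, $\langle\X,0,+\rangle$ is a commutative monoid, $\langle\X,1,\cdot\rangle$ is a monoid, multiplication distributes over addition on both sides, and $0a=a0=0$. We write $+$ rather than $\oplus$, since addition need not be idempotent. A positive integer $N$ also denotes the sum of $N$ ones, which commutes with every element.

We put $a\leq b$ if $b=a+d$ for some $d\in\X$, and call $d$ a \emph{slack}. The semiring is a \emph{dioid} if this relation is antisymmetric. Both operations are then isotone, and $0$ is the least element. A \emph{semifield} is a dioid, not necessarily commutative, in which every nonzero element is invertible.

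The nonnegative reals $\mathbb{R}_{+}$ form a dioid, and so does every idempotent semiring, such as $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$. A semifield that is neither idempotent nor additively cancellative is that of leading terms (see, e.g., \cite{ABG}). It consists of $0$ and the monomials $\alpha t^{k}$ with real $\alpha>0$ and integer $k$. The product is the usual one, and the sum is the leading term of the usual sum.

\subsection{Dual Problems}

Given a matrix $\bm{A}\in\X^{m\times n}$ and vectors $\bm{b}\in\X^{m}$, $\bm{c}\in\X^{n}$, we seek $\bm{x}\in\X^{n}$ and $\bm{y}\in\X^{m}$ that
\begin{align}
&\text{maximize}\quad\bm{c}^{T}\bm{x},
&&\text{subject to}\quad\bm{A}\bm{x}\leq\bm{b};
\label{P-max}
\\
&\text{minimize}\quad\bm{y}^{T}\bm{b},
&&\text{subject to}\quad\bm{y}^{T}\bm{A}\geq\bm{c}^{T}.
\label{P-min}
\end{align}

Problem \eqref{P-max} is always feasible. Any feasible vectors satisfy the weak duality inequality
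$$
\bm{c}^{T}\bm{x}\leq\bm{y}^{T}\bm{A}\bm{x}\leq\bm{y}^{T}\bm{b}.
$$
We say that $\X$ \emph{has duality} if, for all $m,n\geq1$ and all data for which \eqref{P-min} is feasible, there are feasible vectors with $\bm{c}^{T}\bm{x}=\bm{y}^{T}\bm{b}$. Such vectors are optimal.

We say that $\X$ \emph{has scalar duality} if this holds for $n=1$ and all $m$. In other words, whenever $c$ is bounded above by a left linear combination of $a_{1},\ldots,a_{m}$, and for any $b_{1},\ldots,b_{m}$, there are $x,y_{1},\ldots,y_{m}$ such that
\begin{equation}
a_{i}x\leq b_{i}\quad(i=1,\ldots,m),
\qquad
\sum_{i}y_{i}a_{i}\geq c,
\qquad
\sum_{i}y_{i}b_{i}=cx.
\label{E-scalar}
\end{equation}
When we apply \eqref{E-scalar} without mention of $c$, we mean $c=1$. In this case, weak duality shows that $x$ is the greatest solution of the constraints $a_{i}x\leq b_{i}$.

\section{Overview of Known Results}
\label{S-OKR}

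Duality theorems over idempotent semirings were obtained by Hoffman \cite{Hoffman}, Superville \cite{Superville}, U.~Zimmermann \cite{Zimmermann}, and Gavalec and K.~Zimmermann \cite{GZ}. A short proof for $\mathbb{R}_{\max,+}$ is given by Butkovi\v{c} \cite{Butkovic}. With idempotent addition, a sum of feasible vectors in \eqref{P-max} is feasible. The columns can therefore be treated one at a time, and the passage from $n=1$ to any $n$ is immediate. This argument fails already in $\mathbb{R}_{+}$, where duality for \eqref{P-max}--\eqref{P-min} amounts to the minimax theorem for matrix games.

On the classical side, duality holds over every linearly ordered division ring. We refer to Bartl \cite{Bartl}, and to Dvorak and Kolmogorov \cite{DK}, who also admit infinite coefficients over ordered fields. Duality gaps over ordered rings without division are examined by Chih \cite{Chih}. Fritz \cite{Fritz} develops separation theorems for commutative preordered semifields that cover both $\mathbb{R}_{+}$ and $\mathbb{R}_{\max,+}$. We know of no earlier necessary and sufficient condition for duality over general dioids.

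Two classical ideas are used in Section~\ref{S-PLOR}. They are the double description method of Motzkin, Raiffa, Thompson and Thrall \cite{MRTT}, and the study of a lattice-ordered ring through its linearly ordered quotients, due to Birkhoff and Pierce \cite{BP}. Elementary facts on lattice-ordered groups and rings can be found in \cite{Fuchs}.

\section{Solutions to Scalar Inequalities}
\label{S-SSI}

Throughout this section, $\X$ is a dioid with scalar duality. Application of \eqref{E-scalar} to the constraint $Nx\leq1$ gives $Nx\leq1\leq xN$. Hence, every positive integer $N$ has an inverse $N^{-1}\leq1$, which commutes with every element.

\subsection{Comparison at a Given Scale}

We write $a=O(z)$ if $a\leq Nz$ for some positive integer $N$, and
$$
a\preceq_{z}b
\quad\text{if}\quad
a+Nz\leq b+Nz
\quad\text{for some positive integer $N$}.
$$
The rules in the next lemma are used below without reference.

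\begin{lemma}
\label{L-rules}
The relation $\preceq_{z}$ is transitive, contains $\leq$, and is compatible with addition. Moreover, the following holds:
\begin{enumerate}[(i)]
\item If $a\preceq_{z}b$, then $uav\preceq_{uzv}ubv$ for all $u$ and $v$.
\item If $a\preceq_{z}b$ and $z=O(z')$, then $a\preceq_{z'}b$.
\item If $a+w\preceq_{z}b+w$ and $w=O(z)$, then $a\preceq_{z}b$.
\item We have $d\preceq_{z}0$ if and only if $z+d=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions and (i) are immediate. To prove (ii), add to both sides a slack that completes $Nz$ to a multiple of $z'$. To prove (iii), add a slack that completes $w$ to a multiple of $z$. If $d\preceq_{z}0$, then $d+Nz=Nz$ for some $N$. Iteration gives $Nd+Nz=Nz$, and multiplication by $N^{-1}$ yields $d+z=z$. The converse is clear.
\end{proof}

The next result converts comparisons of this kind into exact inequalities.

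\begin{lemma}
\label{L-exact}
For any $s,b,a,q\in\X$, the following holds:
\begin{enumerate}[(i)]
\item If $s\preceq_{b}b$, then $s\leq b$.
\item If $a\preceq_{a}q$, then $a\leq q+\delta$ for some $\delta\preceq_{a+q}0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We apply \eqref{E-scalar} to the constraints $sx\leq b$ and $x\leq1$, and obtain a solution $x$ and multipliers $y,y'$ with
$$
ys+y'\geq1,
\qquad
yb+y'=x.
$$
Since $ys\preceq_{yb}yb$ and $yb\leq1$, we have $1\preceq_{1}x$. Write $1=x+\delta$. Cancellation of $x$ gives $\delta\preceq_{1}0$. The hypothesis implies $s=O(b)$, and so $s\delta\preceq_{b}0$. Therefore, $s=sx+s\delta\leq b+s\delta=b$.

(ii) We have $a+d+Na=q+Na$ for some $d$ and $N$. The element $b=a+d$ then satisfies $q\preceq_{a}b$ and $b\preceq_{a}q$. As $a\leq b$, part (i) gives $q\leq b$, and we can write $b=q+\delta$. Now $a\leq q+\delta$ and $q+\delta\preceq_{a+q}q$, and it remains to cancel $q$.
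\end{proof}

\begin{lemma}
\label{L-meet}
Let $p,q\geq1$ and $q=O(1)$. Then, there are $s,s'$ with $s+s'=1$ such that the element $\ell=sp+s'q$ satisfies $\ell\leq p$ and $\ell\leq q$.
\end{lemma}

\begin{proof}
Application of \eqref{E-scalar} to $x\leq p$ and $x\leq q$ gives a common lower bound $\ell=sp+s'q$ with $s+s'=1+\delta$ for some $\delta$. Note that $\ell\geq s+s'\geq1$ and $\ell=O(1)$. From $\ell+\delta\ell=s\ell+s'\ell\leq\ell$, we obtain $\delta\leq\delta\ell\preceq_{\ell}0$. Thus, $\delta\preceq_{1}0$ and $s+s'=1$.
\end{proof}

\subsection{Ring of Bounded Elements}

The elements $a=O(1)$ form a subsemiring $B$ of $\X$. We identify $a,b\in B$ if $a\preceq_{1}b$ and $b\preceq_{1}a$. This is a congruence on $B$, and the quotient has cancellative addition. We denote its ring of differences by $R$, and the class of $a\in B$ by $[a]$.

The classes $[a]$ form the positive cone of a partial order on $R$, and for $a,b\in B$ we have
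$$
[a]\leq[b]\quad\text{if and only if}\quad a\preceq_{1}b.
$$
Every element of $R$ lies between two integers. The ring $R$ may be the zero ring.

The order on $R$ is a lattice order. Indeed, after addition of the same integer, any two elements take the form $[p]$ and $[q]$, where $p,q\in B$ and $p,q\geq1$. In the notation of Lemma~\ref{L-meet}, $[\ell]$ is their lower bound, and any lower bound $\rho$ satisfies $\rho=[s]\rho+[s']\rho\leq[\ell]$.

As usual, we put $\rho^{+}=\rho\vee0$, $\rho^{-}=(-\rho)\vee0$ and $|\rho|=\rho^{+}+\rho^{-}$. For large $N$, both $\rho^{+}\rho^{-}$ and $\rho^{-}\rho^{+}$ lie between $0$ and $N\rho^{+}\wedge N\rho^{-}=0$. It follows that
\begin{equation}
\rho^{2}=(\rho^{+})^{2}+(\rho^{-})^{2}\geq0,
\qquad
\rho\in R.
\label{I-square}
\end{equation}

\subsection{Partial Inverses and Differences}

We now construct a substitute for the inverse of an arbitrary element.

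\begin{lemma}
\label{L-inverse}
For every $b\in\X$, there is $b^{\circ}\in\X$ such that $bb^{\circ}\leq1$, $b^{\circ}b\leq1$, and
$$
d\preceq_{b}bb^{\circ}d,
\qquad
d\preceq_{b}db^{\circ}b
\qquad
\text{for all $d=O(b)$}.
$$
Moreover, if $b^{\circ}b+e=1$, then $be\preceq_{b}0$.
\end{lemma}

\begin{proof}
First, we apply \eqref{E-scalar} to the constraint $bx\leq1$ with $c=b$. The multiplier equals $bx$, so that $bxb\geq b$, and hence $bxb=b$. The element $g=xb$ satisfies $g^{2}=g$ and $bg=b$.

Next, we apply \eqref{E-scalar} to the constraints $x'\leq g$ and $x'\leq2$, and obtain $t,t'$ with
$$
t+t'\geq1,
\qquad
tg+2t'\leq g,
\qquad
tg+2t'\leq2.
$$
Put $h=tg$. Multiplication of the first two inequalities by $g$ on the right gives $g\leq h+t'g$ and $h+2t'g\leq g$. Consequently, $g+t'g\leq g$, which means that $t'g\preceq_{g}0$. We conclude that $g\preceq_{g}h$.

Furthermore, $h\leq2$ and $h^{2}\leq hg=h$. By \eqref{I-square}, we have $0\leq(1-[h])^{2}\leq1-[h]$. Thus, $h\preceq_{1}1$, and Lemma~\ref{L-exact} gives $h\leq1$.

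We define $b^{\circ}=hx$. Then, $b^{\circ}b=hg=h\leq1$ and $bb^{\circ}\leq bx\leq1$. In addition,
$$
b=bg\preceq_{b}bh=bb^{\circ}b.
$$
If $d+d'=Nb$, it follows that $d+d'\preceq_{b}bb^{\circ}(d+d')\leq bb^{\circ}d+d'$, and we cancel $d'$. The second relation follows in the same way from $d+d'\preceq_{b}(d+d')b^{\circ}b$. Finally, if $h+e=1$, then $bh+be=b\preceq_{b}bh$, and we cancel $bh$.
\end{proof}

\begin{corollary}
\label{C-division}
The ring $R$ has the division property
\begin{equation}
0\leq\alpha\leq\beta
\quad\Longrightarrow\quad
\alpha=\sigma\beta=\beta\tau
\quad\text{for some $0\leq\sigma,\tau\leq1$}.
\label{E-division}
\end{equation}
\end{corollary}

\begin{proof}
Let $\alpha=[d]$, $\beta-\alpha=[d']$ and $b=d+d'$. Then, $db^{\circ}\leq1$ and $b^{\circ}d\leq1$. Since $b=O(1)$, Lemma~\ref{L-inverse} shows that $\sigma=[db^{\circ}]$ and $\tau=[b^{\circ}d]$ are as required.
\end{proof}

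The last tool is a substitute for the positive part of a difference $c-r$.

\begin{lemma}
\label{L-difference}
For any $c,r\in\X$, there is $w=O(c+r)$ such that $c\leq r+w$ and, for all $x,z,g\in\X$,
$$
(c+r)x=O(z)
\quad\text{and}\quad
cx\preceq_{z}rx+g
\quad\Longrightarrow\quad
wx\preceq_{z}g.
$$
\end{lemma}

\begin{proof}
Write $c^{\circ}c+e=1$, and put $q=c^{\circ}r+e$. Lemma~\ref{L-meet}, applied to $1+q$ and $2$, gives $s,s'$ and a slack $\delta$ such that
$$
s+s'=1,
\qquad
\ell=s(1+q)+2s'\leq1+q,
\qquad
\ell+\delta=2.
$$
By Lemma~\ref{L-inverse}, we have $c+ce=c$, and so
$$
2c=c\ell+c\delta\leq c+cc^{\circ}r+ce+c\delta\leq c+r+c\delta.
$$
Thus, $c\preceq_{c}r+c\delta$. Since $c\delta\leq2c$, Lemma~\ref{L-exact} provides $\varepsilon\preceq_{c+r}0$ with $c\leq r+c\delta+\varepsilon$. We take $w=c\delta+\varepsilon$, which is $O(c+r)$.

Now let $x,z,g$ satisfy the two conditions. Then, $x=c^{\circ}cx+ex\preceq_{c^{\circ}z}qx+c^{\circ}g$. As $s\leq1$, we obtain
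$$
\ell x+\delta x=sx+sx+2s'x\preceq_{c^{\circ}z}sx+sqx+c^{\circ}g+2s'x=\ell x+c^{\circ}g.
$$
Multiplication by $c$ on the left gives $c\ell x+c\delta x\preceq_{z}c\ell x+g$. The term $c\ell x\leq2cx$ is $O(z)$ and can be cancelled. It remains to add the relation $\varepsilon x\preceq_{z}0$, which follows from $\varepsilon\preceq_{c+r}0$.
\end{proof}

\section{Problems over Lattice-Ordered Rings}
\label{S-PLOR}

We call a lattice-ordered ring with $1\geq0$ \emph{admissible} if every element lies between two integers and \eqref{E-division} holds. The ring $R$ constructed above is admissible. An admissible ring may be noncommutative and may have zero divisors. However, by \eqref{E-division}, every element $\beta\geq1$ has a nonnegative inverse.

We start with a linear order. An affine function has the form $f(\bm{\xi})=\alpha_{0}+\sum_{j}\alpha_{j}\xi_{j}$, with coefficients on the left. A convex combination has the form $\sum_{k}\bm{p}_{k}\tau_{k}$, where $\tau_{k}\geq0$ and $\sum_{k}\tau_{k}=1$. With these conventions, $f(\sum_{k}\bm{p}_{k}\tau_{k})=\sum_{k}f(\bm{p}_{k})\tau_{k}$.

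\begin{lemma}
\label{L-linear}
Let $R$ be a linearly ordered admissible ring, $G\subseteq R^{n}$ be a finite set that contains $\bm{0}$, and $f_{0},\ldots,f_{m}$ be affine functions with $f_{i}(\bm{0})=-1$ for $i\geq1$. Then, there are a convex combination $\bm{\xi}$ of points of $G$ and elements $\eta_{1},\ldots,\eta_{m}\geq0$ such that $f_{i}(\bm{\xi})\leq0$ for $i\geq1$, and
$$
f_{0}(\bm{p})-\sum_{i=1}^{m}\eta_{i}f_{i}(\bm{p})\leq f_{0}(\bm{\xi})
\qquad\text{for all $\bm{p}\in G$}.
$$
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, take a point of $G$ that maximizes $f_{0}$.

For $m\geq1$, put $f=f_{m}$, and split $G$ into the set $G_{-}$, where $f\leq0$, and the set $G_{+}$, where $f>0$. For each pair $\bm{p}\in G_{-}$, $\bm{q}\in G_{+}$, we use \eqref{E-division} to choose $0\leq\tau\leq1$ with
$$
(f(\bm{q})-f(\bm{p}))\tau=-f(\bm{p}).
$$
Then, $f$ vanishes at $\bm{p}(1-\tau)+\bm{q}\tau$. Let $G'$ consist of these points and of $G_{-}$. The induction hypothesis, applied to $G'$ and $f_{0},\ldots,f_{m-1}$, gives $\bm{\xi}$ and $\eta_{1},\ldots,\eta_{m-1}$ such that the affine function
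$$
r=f_{0}(\bm{\xi})-f_{0}+\sum_{i=1}^{m-1}\eta_{i}f_{i}
$$
is nonnegative on $G'$. The point $\bm{\xi}$ is a convex combination of points of $G$, and it satisfies all $m$ constraints because $f\leq0$ on $G'$.

It remains to find $\eta\geq0$ such that $r_{\eta}=r+\eta f$ is nonnegative on $G$. The values of $\eta$ that suit a point of $G_{-}$ form an initial segment of the positive cone containing $0$. Those that suit a point of $G_{+}$ form a final segment. Segments of each kind are nested, and so it suffices to find a value that suits a given pair $\bm{p}\in G_{-}$, $\bm{q}\in G_{+}$. By the construction of $G'$, we have
\begin{equation}
r_{\eta}(\bm{p})(1-\tau)+r_{\eta}(\bm{q})\tau\geq0
\qquad\text{for all $\eta$}.
\label{I-pair}
\end{equation}

If $r(\bm{q})\geq0$, take $\eta=0$. Suppose that $r(\bm{q})<0$, and first consider the pair $\bm{0},\bm{q}$. For this pair, $\tau=(1+f(\bm{q}))^{-1}$ and $1-\tau=f(\bm{q})\tau$, so that \eqref{I-pair} with $\eta=0$ yields $0<-r(\bm{q})\leq r(\bm{0})f(\bm{q})$. By \eqref{E-division}, there is $\eta=\sigma r(\bm{0})\geq0$ with $r_{\eta}(\bm{q})=0$.

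Now return to the pair $\bm{p},\bm{q}$ and its own $\tau$. If $r_{\eta}(\bm{p})\geq0$, we are done. Otherwise, \eqref{I-pair} shows that $2(1-\tau)$ has no nonnegative inverse, and hence $2\tau\geq1$. Since $0\leq r(\bm{p})<-\eta f(\bm{p})$, property \eqref{E-division} gives $\eta'=\sigma'\eta\geq0$ with $r_{\eta'}(\bm{p})=0$. By \eqref{I-pair}, we have $r_{\eta'}(\bm{q})\tau\geq0$. As $2\tau$ has a nonnegative inverse, $r_{\eta'}(\bm{q})\geq0$.
\end{proof}

\begin{lemma}
\label{L-ring}
Let $R$ be an admissible ring, and $\alpha_{ij},\gamma_{j}\geq0$ for $1\leq i\leq m$, $1\leq j\leq n$. Then, there are $\xi_{j},\eta_{i},\zeta_{j}\geq0$ that satisfy the constraints
\begin{equation}
\sum_{j}\alpha_{ij}\xi_{j}\leq1,
\qquad
\xi_{j}\leq1,
\qquad
\sum_{i}\eta_{i}\alpha_{ij}+\zeta_{j}\geq\gamma_{j}
\label{I-ring}
\end{equation}
and the equality $\sum_{i}\eta_{i}+\sum_{j}\zeta_{j}=\sum_{j}\gamma_{j}\xi_{j}$.
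\end{lemma}

\begin{proof}
Let $U$ be the set of the gaps $\sum_{i}\eta_{i}+\sum_{j}\zeta_{j}-\sum_{j}\gamma_{j}\xi_{j}$ over all nonnegative solutions of \eqref{I-ring}. This set is nonempty, and its elements are nonnegative by weak duality. We have to show that $0\in U$.

If the order is linear, apply Lemma~\ref{L-linear} to $G=\{0,1\}^{n}$, $f_{0}=\sum_{j}\gamma_{j}\xi_{j}$ and $f_{i}=\sum_{j}\alpha_{ij}\xi_{j}-1$. Put $\zeta_{j}=(\gamma_{j}-\sum_{i}\eta_{i}\alpha_{ij})^{+}$. At the point $\bm{p}$ that has $p_{j}=1$ exactly when $\zeta_{j}>0$, the inequality of that lemma says that the gap is at most $0$.

In the general case, we first verify that $U$ is directed downwards. For $\rho\in R$, choose $0\leq\sigma,\tau\leq1$ with $\rho^{+}=\sigma|\rho|=|\rho|\tau$. Then, $0\leq\rho^{-}\tau\leq\rho^{+}\wedge\rho^{-}=0$, which gives $\rho\tau=\rho^{+}$. Similarly, $\sigma\rho=\rho^{+}$.

Take two solutions of \eqref{I-ring}. Let $\nu,\nu'$ be their values of $\sum_{j}\gamma_{j}\xi_{j}$, and $\mu,\mu'$ their values of $\sum_{i}\eta_{i}+\sum_{j}\zeta_{j}$. With $\tau$ chosen for $\rho=\nu-\nu'$, the vector $\bm{\xi}\tau+\bm{\xi}'(1-\tau)$ is feasible and has the value $\nu\vee\nu'$. With $\sigma$ chosen for $\rho=\mu'-\mu$, the vector $\sigma(\bm{\eta},\bm{\zeta})+(1-\sigma)(\bm{\eta}',\bm{\zeta}')$ is feasible and has the value $\mu\wedge\mu'$. The new gap is a lower bound for both original gaps.

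Suppose that $0\notin U$. An additive subgroup $J$ is called solid if $|\rho|\leq|\theta|$ and $\theta\in J$ imply $\rho\in J$. Every solid subgroup is a two-sided ideal, because all elements of $R$ are bounded by integers. By Zorn's lemma, there is a solid subgroup $J$ that is maximal among those disjoint from $U$.

If neither $\rho^{+}$ nor $\rho^{-}$ belonged to $J$, then each of them would generate, together with $J$, a solid subgroup that meets $U$. Since $U$ is directed, there would be $u\in U$, $0\leq\theta\in J$ and $N$ with
$$
u\leq(\theta+N\rho^{+})\wedge(\theta+N\rho^{-})=\theta,
$$
which is impossible. Hence, $R/J$ is linearly ordered. It is admissible, since any inequality $0\leq\alpha\leq\beta$ lifts from $R/J$ to $R$.

We take a solution with zero gap in $R/J$, and lift it to nonnegative elements of $R$. There is $0\leq\theta\in J$ such that each constraint in \eqref{I-ring} is violated by at most $\theta$. Replace $\xi_{j}$ by $\xi_{j}(1+\theta)^{-1}$, and $\zeta_{j}$ by $\zeta_{j}+\theta$. This restores all constraints and changes nothing modulo $J$. The resulting gap lies in $U\cap J$, a contradiction.
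\end{proof}

\section{New Duality Theorem}
\label{S-NDT}

\subsection{Reduction to One Unknown}

We can now prove the main result.

\begin{theorem}
\label{T-main}
Let $\X$ be a dioid. Then, $\X$ has duality if and only if it has scalar duality.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Assume scalar duality, and let problem \eqref{P-min} be feasible.

\emph{Rescaling.} For each $j$, we apply \eqref{E-scalar} to the constraints
\begin{equation}
a_{ij}x\leq b_{i},
\qquad
i=1,\ldots,m,
\label{I-column}
\end{equation}
with $c=c_{j}$. This gives a solution $\bar{x}_{j}$ of \eqref{I-column} that maximizes $c_{j}x$. Put
$$
z=\sum_{j}c_{j}\bar{x}_{j},
\qquad
h=z^{\circ}z,
$$
and choose $e$ with $h+e=1$. By Lemma~\ref{L-inverse}, we have $b_{i}^{\circ}a_{ij}\bar{x}_{j}\leq1$ and $z^{\circ}c_{j}\bar{x}_{j}\leq1$. We can therefore define in $R$ the elements
$$
\alpha_{ij}=[b_{i}^{\circ}a_{ij}\bar{x}_{j}],
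\qquad
\gamma_{j}=[z^{\circ}c_{j}\bar{x}_{j}],
$$
which satisfy $0\leq\alpha_{ij}\leq1$ and $\sum_{j}\gamma_{j}=[h]$. Lemma~\ref{L-ring} provides $\xi_{j}=[u_{j}]$, $\eta_{i}=[v_{i}]$ and $\zeta_{j}=[t_{j}]$, where $u_{j},v_{i},t_{j}\in B$, with the common value
$$
\nu=\sum_{j}\gamma_{j}\xi_{j}=\sum_{i}\eta_{i}+\sum_{j}\zeta_{j}.
$$

The vector with all components $n^{-1}$ satisfies the first two groups of constraints in \eqref{I-ring}. Weak duality then gives $[h]\leq n\nu$. Furthermore, $ze\preceq_{z}0$ by Lemma~\ref{L-inverse}, and multiplication by $z^{\circ}$ yields $[h][e]=0$. Since $0\leq\nu\leq[h]$, we also have $\nu[e]=0$ and $\nu[h]=\nu$.

\emph{Construction of $\bm{x}$.} The element
$$
q=n\sum_{j}z^{\circ}c_{j}\bar{x}_{j}u_{j}h+e
$$
belongs to $B$, and $[q]=n\nu+[e]\geq1$. By Lemma~\ref{L-exact}(ii), there is $\delta\preceq_{1}0$ with $1\leq q+\delta$. We define
$$
x_{j}=\bar{x}_{j}\bigl(u_{j}h+n^{-1}(e+\delta)\bigr),
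\qquad
j=1,\ldots,n.
$$

We multiply $1\leq q+\delta$ by $z$ on the left, and use $zz^{\circ}\leq1$ and the definition of $z$. This gives the first of the relations
\begin{equation}
z\leq n\,\bm{c}^{T}\bm{x},
\qquad
[z^{\circ}\bm{c}^{T}\bm{x}]=\nu[h]+n^{-1}[h][e]=\nu,
\label{E-value}
\end{equation}
and the second follows from $[\delta]=0$.

To verify feasibility, put $s_{i}=\sum_{j}a_{ij}x_{j}$. We have $s_{i}=O(b_{i})$ and
$$
[b_{i}^{\circ}s_{i}]
=\sum_{j}\alpha_{ij}\xi_{j}[h]+n^{-1}\sum_{j}\alpha_{ij}[e]
\leq[h]+[e]=1.
$$
Together with Lemma~\ref{L-inverse}, this yields $s_{i}\preceq_{b_{i}}b_{i}b_{i}^{\circ}s_{i}\preceq_{b_{i}}b_{i}$. By Lemma~\ref{L-exact}(i), we obtain $s_{i}\leq b_{i}$, and thus $\bm{A}\bm{x}\leq\bm{b}$.

\emph{Construction of $\bm{y}$.} As a first approximation, we take
$$
y_{i}^{(0)}=zv_{i}b_{i}^{\circ},
\qquad
r_{j}=\sum_{i}y_{i}^{(0)}a_{ij},
$$
and note that
\begin{equation}
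\sum_{i}y_{i}^{(0)}b_{i}\leq z\sum_{i}v_{i}=O(z).
\label{I-cost0}
\end{equation}
The third group of constraints in \eqref{I-ring} reads $z^{\circ}c_{j}\bar{x}_{j}\preceq_{1}\sum_{i}v_{i}b_{i}^{\circ}a_{ij}\bar{x}_{j}+t_{j}$. We multiply it by $z$ on the left, and apply Lemma~\ref{L-inverse} to $c_{j}\bar{x}_{j}\leq z$, to get
\begin{equation}
c_{j}\bar{x}_{j}\preceq_{z}zz^{\circ}c_{j}\bar{x}_{j}\preceq_{z}r_{j}\bar{x}_{j}+zt_{j}.
\label{I-approx}
\end{equation}

We now correct the approximation column by column. Let $w_{j}$ be the element given by Lemma~\ref{L-difference} for $c_{j}$ and $r_{j}$. Both $c_{j}$ and $r_{j}$ are bounded above by left linear combinations of $a_{1j},\ldots,a_{mj}$, and hence so is $w_{j}=O(c_{j}+r_{j})$. Application of \eqref{E-scalar} to \eqref{I-column} with $c=w_{j}$ gives a solution $\tilde{x}_{j}$ and multipliers $y_{i}^{(j)}$ such that
$$
\sum_{i}y_{i}^{(j)}a_{ij}\geq w_{j},
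\qquad
\sum_{i}y_{i}^{(j)}b_{i}=w_{j}\tilde{x}_{j}.
$$

Again by \eqref{E-scalar}, the system \eqref{I-column} with the additional constraint $x\leq\bar{x}_{j}+\tilde{x}_{j}$ has a greatest solution $\hat{x}_{j}$. This solution is an upper bound for both $\bar{x}_{j}$ and $\tilde{x}_{j}$. The optimality of $\bar{x}_{j}$, combined with \eqref{I-approx} and \eqref{I-cost0}, gives
$$
c_{j}\hat{x}_{j}\leq c_{j}\bar{x}_{j}\preceq_{z}r_{j}\hat{x}_{j}+zt_{j},
\qquad
(c_{j}+r_{j})\hat{x}_{j}\leq z+\sum_{i}y_{i}^{(0)}b_{i}=O(z).
$$
Lemma~\ref{L-difference} now shows that
\begin{equation}
\sum_{i}y_{i}^{(j)}b_{i}\leq w_{j}\hat{x}_{j}\preceq_{z}zt_{j}.
\label{I-costj}
\end{equation}

We define $y_{i}=y_{i}^{(0)}+y_{i}^{(1)}+\cdots+y_{i}^{(n)}$. This vector is feasible, since $\sum_{i}y_{i}a_{ij}\geq r_{j}+w_{j}\geq c_{j}$ for all $j$.

\emph{Equality of the values.} From \eqref{I-cost0}, \eqref{I-costj} and the second relation in \eqref{E-value}, we obtain
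$$
\bm{y}^{T}\bm{b}
\preceq_{z}z\Bigl(\sum_{i}v_{i}+\sum_{j}t_{j}\Bigr)
\preceq_{z}zz^{\circ}\bm{c}^{T}\bm{x}
\leq\bm{c}^{T}\bm{x}.
$$
By the first relation in \eqref{E-value}, the scale $z$ can be replaced by $\bm{c}^{T}\bm{x}$. Lemma~\ref{L-exact}(i) gives $\bm{y}^{T}\bm{b}\leq\bm{c}^{T}\bm{x}$, and weak duality turns this inequality into an equality.
\end{proof}

\subsection{Direct Solutions}

The generality of Theorem~\ref{T-main} allows us to solve the problems in all dioids at once. We \emph{equip} a dioid that has scalar duality by choosing additional operations on it. One operation takes $a,b$ and returns a slack whenever $a\leq b$. For each $m$, further operations take $a_{1},\ldots,a_{m},b_{1},\ldots,b_{m},c$ and return a solution $x,y_{1},\ldots,y_{m}$ of \eqref{E-scalar} whenever there is one. In all other respects, the choices are arbitrary.

\begin{corollary}
\label{C-direct}
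Let $m$ and $n$ be given. Then, there are expressions $\bm{x}$ and $\bm{y}$, built from the entries of $\bm{A},\bm{b},\bm{c}$ by the semiring operations and the additional operations, with the following property. In every equipped dioid, and for all data for which \eqref{P-min} is feasible, they are feasible for \eqref{P-max} and \eqref{P-min} and satisfy $\bm{c}^{T}\bm{x}=\bm{y}^{T}\bm{b}$.
\end{corollary}

\begin{proof}
A direct product of equipped dioids is an equipped dioid. So is a subalgebra, since closure under slacks makes its order coincide with the induced order. In particular, the data of any instance generate a countable equipped dioid. In this dioid, \eqref{P-min} is still feasible: add the multipliers that the operations return for the $n$ columns.

Form the product of all these countable instances, taken up to isomorphism, and consider the subalgebra generated by the entries of the product data. Problem \eqref{P-min} is feasible there for the same reason, and Theorem~\ref{T-main} gives feasible vectors with equal values. Their components are expressions in the generators. Projection onto the factors proves the claim.
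\end{proof}

Thus, the same expressions solve the classical, tropical and leading-term problems. The proof gives no bound on their length.

\subsection{Role of Slacks}

Theorem~\ref{T-main} does not extend to semirings with an arbitrary compatible order. Consider the semiring that consists of $0$ and the dual numbers $\alpha+\beta\epsilon$, where $\alpha>0$, $\beta\in\mathbb{R}$ and $\epsilon^{2}=0$ (see \cite{Fritz}), and order it lexicographically. The order is linear and nonzero elements are invertible, so that \eqref{E-scalar} is solved by choosing the least ratio $b_{i}/a_{i}$. However, the inequality $1\leq1+\epsilon$ has no slack. Now take the problem
$$
\text{maximize}\quad2x_{1}+x_{2},
\qquad
\text{subject to}\quad x_{1}\leq1,\quad x_{1}+x_{2}\leq1+\epsilon.
$$
Its maximum is $2$, because $x_{2}\ne0$ makes the real part of the objective less than $2$. The dual constraints are $y_{1}+y_{2}\geq2$ and $y_{2}\geq1$, and they imply $y_{1}+y_{2}(1+\epsilon)\geq2+\epsilon$.

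\section{Classification of Dioids with Duality}
\label{S-CD}

We now make the criterion explicit for the main classes of dioids. Two necessary conditions are used repeatedly.

\begin{lemma}
\label{L-necessary}
Let $\X$ have duality, and $a\in\X$. Then, the following holds:
\begin{enumerate}[(i)]
\item There are $y,f$ such that $af=0$ and $ya+f\geq1$.
\item If $ya\geq1$ for some $y$, then there is $a^{\sharp}$ such that $aa^{\sharp}\leq1\leq a^{\sharp}a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{E-scalar} to $ax\leq0$ and $x\leq1$, and put $f=x$. For (ii), apply it to $ax\leq1$, and put $a^{\sharp}=x$. In both cases, the last multiplier equals $x$.
\end{proof}

\subsection{Dioids without Zero Divisors}

\begin{theorem}
\label{T-entire}
Let $\X$ be a dioid without zero divisors. Then, $\X$ has duality if and only if the following holds:
\begin{enumerate}[(a)]
\item For every $a\ne0$, there is $a^{\sharp}$ such that $aa^{\sharp}\leq1\leq a^{\sharp}a$.
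\item For any $p,q$, there are $s,s'$ such that $s+s'\geq1$ and $sp+s'q$ is a lower bound for $p$ and $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume duality. For $a\ne0$, we must have $f=0$ in Lemma~\ref{L-necessary}, which gives (a). Condition (b) is \eqref{E-scalar} for the constraints $x\leq p$ and $x\leq q$.

For the converse, it suffices by Theorem~\ref{T-main} to solve \eqref{E-scalar}. We discard the constraints with $a_{i}=0$ and give them zero multipliers. If none remains, then $c=0$ and we take $x=0$. Otherwise, put $p_{i}=a_{i}^{\sharp}b_{i}$. Repeated use of (b) gives $s_{i}$ such that $\sum_{i}s_{i}\geq1$ and $x=\sum_{i}s_{i}p_{i}$ is a lower bound for all $p_{i}$. Then, $a_{i}x\leq a_{i}a_{i}^{\sharp}b_{i}\leq b_{i}$, and the multipliers $y_{i}=cs_{i}a_{i}^{\sharp}$ satisfy the other two relations in \eqref{E-scalar}.
\end{proof}

\begin{corollary}
\label{C-semifield}
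Let $\X$ be a semifield. Then, $\X$ has duality if and only if any two elements have an infimum.
\end{corollary}

\begin{proof}
Under duality, the constraints $x\leq p$ and $x\leq q$ have a greatest solution.

Conversely, (a) holds with $a^{\sharp}=a^{-1}$, and (b) is trivial if $p$ or $q$ is zero. Otherwise, $(p^{-1}+q^{-1})^{-1}$ is a nonzero lower bound, so that $p\wedge q$ is invertible. After right multiplication by its inverse, we may assume that $p\wedge q=1$. Write $p=1+u$ and $q=1+v$. The case $u+v=0$ is trivial. In the remaining case, put
$$
s=v(u+v)^{-1},
\qquad
s'=u(u+v)^{-1}.
$$
Each of $su$ and $s'v$ is a lower bound for both $u$ and $v$. Hence, $1+su$ and $1+s'v$ are lower bounds for $p$ and $q$, and are equal to $1$. We obtain $s+s'=1$ and $sp+s'q=1+su+s'v=1$.
\end{proof}

Invertibility is not necessary in general. Take the nondecreasing maps $\mathbb{Z}\to\mathbb{Z}$ that are unbounded above and below, with pointwise maximum as the sum, composition as the product, and a zero adjoined. These maps can represent time-dependent delays in scheduling, and they form a pregroup in the sense of Lambek \cite{Lambek}. Put
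$$
a^{\sharp}(t)=\max\{k:a(k)\leq t\},
\qquad
a^{\flat}(t)=\min\{k:a(k)\geq t\}.
$$
Then, (a) holds, and $a^{\flat}a\leq1\leq aa^{\flat}$. If $\ell$ is the pointwise minimum of nonzero $p$ and $q$, then $\ell^{\flat}=p^{\flat}+q^{\flat}$, and (b) holds with $s=\ell p^{\flat}$ and $s'=\ell q^{\flat}$. This dioid therefore has duality, although it is not a semifield.

\subsection{Commutative Dioids}

\begin{theorem}
\label{T-commutative}
Let $\X$ be a commutative dioid. Then, $\X$ has duality if and only if any two elements have an infimum and, for every $a$, there are $a',f$ such that
\begin{equation}
aa'+f=1,
\qquad
af=0.
\label{E-regular}
\end{equation}
\end{theorem}

\begin{proof}
Assume duality. Infima exist as before. With $y,f$ from Lemma~\ref{L-necessary}(i), the element $u=ya+f\geq1$ is invertible by part (ii) and commutativity. The elements $yu^{-1}$ and $fu^{-1}$ satisfy \eqref{E-regular}.

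Conversely, let the conditions hold. For $e=aa'$, we have $e+f=1$ and $ef=0$. Therefore, $x\mapsto(ex,fx)$ is an isomorphism of $\X$ onto the product of the dioids $e\X$ and $f\X$. The element $a$ is invertible in the first factor and zero in the second. Both factors inherit the two conditions, an element that is zero or invertible stays so in each, and \eqref{E-scalar} can be solved in each factor separately.

We now solve \eqref{E-scalar} as in the proofs of Theorem~\ref{T-entire} and Corollary~\ref{C-semifield}, and split the dioid each time an element is required to be zero or invertible. These elements are $a_{1},\ldots,a_{m}$ and, in each of the at most $m-1$ uses of (b), the elements $p$, $q$, $p^{-1}+q^{-1}$, $p\wedge q$ and $u+v$. The process ends with finitely many factors and a solution in each. Thus, $\X$ has scalar duality, and Theorem~\ref{T-main} applies.
\end{proof}

As the proof shows, \eqref{E-regular} says that $a$ is zero in one direct factor and invertible in the complementary factor. Hence, a commutative dioid that is not a product of two nonzero dioids has duality exactly when it is a semifield in which any two elements have an infimum. The theorem also covers Boolean algebras and the dioid of nonnegative real measurable functions on a measurable space.

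\subsection{Linearly Ordered Dioids}

\begin{theorem}
\label{T-linear}
Let $\X$ be a linearly ordered dioid, not necessarily commutative. Then, $\X$ has duality if and only if it is a semifield.
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary~\ref{C-semifield}. Assume duality, let $a\ne0$, and take $y,f$ from Lemma~\ref{L-necessary}(i). If $ya\leq f$, then $1\leq2f$ and $a\leq2af=0$, which is false. Hence, $f\leq ya$ and $2ya\geq1$. Thus, $a^{\sharp}$ exists for every $a\ne0$.

The element $g=a^{\sharp}a$ satisfies $g\geq1$ and $g^{2}=g$. Put $e=gg^{\sharp}$. Then, $e\leq1$, $ge=e$ and $eg=g$, and in particular $e\ne0$. If $e^{\sharp}\leq g$, then $1\leq e^{\sharp}e\leq ge=e$, so that $e=1$ and $g=ge=1$. If $g\leq e^{\sharp}$, then $g=eg\leq ee^{\sharp}\leq1$. In both cases, $a^{\sharp}a=1$. Every nonzero element thus has a nonzero left inverse, and so is invertible.
\end{proof}

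For example, duality holds in the semifield of leading terms. It fails in the bottleneck algebra $([0,1],\max,\min)$, in $([0,1],\max,\times)$, and in $\mathbb{R}_{\max,+}$ completed by $+\infty$.

Finally, order completeness leaves only the classical and tropical theories. The proof follows the standard route through H\"older's theorem; compare the classification of complete semifields in \cite{Fritz}.

\begin{corollary}
Let $\X$ be a nonzero linearly ordered dioid in which every nonempty set bounded above has a supremum. Then, $\X$ has duality if and only if it is isomorphic to $\mathbb{R}_{+}$, $\mathbb{R}_{\max,+}$, $\mathbb{Z}_{\max,+}$, or the two-element Boolean algebra.
\end{corollary}

\begin{proof}
The four dioids are linearly ordered semifields. Conversely, by Theorem~\ref{T-linear}, the nonzero elements of $\X$ form a conditionally complete linearly ordered group. By H\"older's theorem, such a group is trivial or isomorphic to $\mathbb{Z}$ or $\mathbb{R}$ (see \cite{Fuchs}). If $1+1=1$, then addition is the maximum, and we obtain the last three dioids.

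Otherwise, the positive integers are distinct in $\X$ by Lemma~\ref{L-rules}(iv), and so $\X$ contains the positive rationals with their usual order and operations. The group is then not cyclic, and we can identify it with the multiplicative group of positive reals so that $1+1$ corresponds to $2$. An increasing multiplicative map from the positive rationals to the positive reals that fixes $2$ is the inclusion. Addition in $\X$ is therefore the usual one on a dense set, and by isotonicity it is the usual one everywhere.
\end{proof}

\end{document}
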